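# Sparse networks match every random circuit

Claude

*Autonomous unpublished manuscript*

## Abstract

The cerebellum and the insect mushroom body share one design: a layer of neurons with a few random excitatory inputs each, global inhibition, and a trained linear readout. We prove that this design matches every other randomly wired architecture, at polynomial cost in size. The competing circuit has $m$ noisy output neurons and may be dense, deep, or recurrent, provided its wiring rule treats the inputs symmetrically. We assume that the inputs take $q$ values, none of them rare, and that distinct patterns have correlation at most $\rho<1$. Independent input noise guarantees the last two conditions. Then one fixed ensemble of threshold neurons does as well on every task, with in-degree $\beta^{-1}\log m+O(\log\log m)$. Here $\beta=\operatorname{arccosh}(1/\rho)$ for $q=2$ and $\beta=\log(1/\rho)$ for $q\ge3$. These constants are optimal for $\rho\le1/2$ and $\rho\le1/4$, respectively. For binary inputs at a fixed activity level, $O(m\log^3m)$ neurons of in-degree $O(\log m)$ suffice.

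## 1 Introduction

A cerebellar granule cell receives about four excitatory inputs, and a Kenyon cell of the fly about seven. Since Marr and Albus [1, 2], these layers have been modeled as random expansions that prepare their input for a linear readout. Their small in-degree has been explained by optimizing information transmission [3] or the dimension of the representation [4] within a family of one-layer models.

Harris [5] asked which functions such networks can learn. He showed that random features with $d$ inputs give additive kernels of order $d$, and identified statistical and computational benefits of this restriction. Kernel methods have since been used to study the coding level [6] and structured connectivity [7] of these circuits. This leaves open what the design gives up. Could a denser, deeper, or recurrent random circuit do substantially more? If not, how many inputs per neuron are enough?

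Earlier comparisons concern particular families of kernels. Kar and Karnick [8] and Daniely et al. [9] build product features for a prescribed dot product or compositional kernel from its power series. The features in [9] are sparse, and this is the closest precedent we know. Bietti and Bach [10] show that deep and shallow ReLU kernels on the sphere have essentially the same approximation properties. Rotation invariant kernels learn only low-degree polynomials in high dimensions [11, 12], and permutation symmetry limits kernel eigenvalues when the data are also symmetric [13].

Here we compare a single sparse ensemble with all random circuits. We assume no formula or smoothness for the competing kernel, and no symmetry of the data. The result is a converse to [5]: on separated inputs, every random circuit is essentially an additive model of logarithmic order, modulated by total activity. We find the exact leading constant in that order, and show that threshold neurons obeying Dale's law attain it.

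## 2 Background: Random circuits and kernels

An input pattern is $x\in\mathcal A^l$, where $\mathcal A=\{0,\dots,q-1\}$. One can think of the $x_i$ as spike counts.

A **random circuit of size $m$** is a random map $\phi:\mathcal A^l\to\mathbb R^m$ such that

- its law is unchanged by permuting the $l$ inputs, and
- $\mathbb E\|\phi(x)\|_2^2\le m$ for every $x$.

The outputs may be dependent, and the computation behind them is arbitrary. Examples include deep networks, reservoirs read at a fixed time, and winner-take-all layers. The kernel
$$K(x,x')=\tfrac1m\,\mathbb E\,\phi(x)^\top\phi(x')$$
is positive semidefinite, has $K(x,x)\le1$, and is unchanged when $x$ and $x'$ are permuted together. We call any kernel with these three properties **invariant**. We write $\|\cdot\|_K$ for its reproducing kernel Hilbert space norm.

A **task** is the law of a pair $(x,y)$ with $\mathbb Ey^2\le1$, and $\|y-f\|$ denotes the root mean square error of $f$. The error of a circuit is defined by
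$$\operatorname{err}(\phi)^2=\mathbb E_\phi\min_{c\in\mathbb R^m}\Big[\mathbb E_{x,y}\big(y-c^\top\phi(x)\big)^2+\|c\|_2^2\Big].$$
This is the error of the best readout when each output neuron carries independent noise of unit variance. Another fixed noise level would change only constants.

Let $\mu_x$ be the histogram of $x$, that is, the law of $x_i$ for uniform $i$. Let $\operatorname{corr}(x,x')$ be the largest Pearson correlation of $u(x_i)$ and $v(x'_i)$ over all $u,v:\mathcal A\to\mathbb R$. For binary patterns this is the absolute value of the usual correlation.

**Definition.** A pair $(x,x')$ is *good* if all entries of $\mu_x$ and $\mu_{x'}$ are at least $\alpha$, and either $x=x'$ or $\operatorname{corr}(x,x')\le\rho$. A task is *$(\alpha,\rho)$-separated* if two independent inputs form a good pair with probability at least $1-e^{-\sqrt l}$.

Noise makes every task separated. If each input is independently replaced by a uniform symbol with probability $\eta$, the resulting task is $(\frac{\eta}{2q},1-\frac\eta2)$-separated for large $l$ (Appendix C).

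**Conventions.** We fix $q\ge2$, $\alpha\in(0,1/q]$ and $\rho\in(0,1)$. Constants $c,C>0$ depend only on these. We assume that $m$ is sufficiently large, $l\ge(\log m)^4$, and $1/m\le\epsilon\le1$. We put $\bar m=m/\epsilon^2$ and $s=4\alpha(1-\alpha)$.

## 3 Sparsely connected networks match all random circuits

We first describe the network. One inhibitory interneuron computes
$$I(x)=\sum_{i=1}^l\iota(x_i),\qquad \iota(0)=0,\quad \iota(a)=(l+1)^{a-1}\ \text{ for } a\ge1.$$
This number determines $\mu_x$. For binary inputs it is the total activity. Suppose that on the inputs of the task, $I(x)$ lies in a known window of $L$ consecutive integers. We can always take $L=(l+1)^{q-1}$. If all inputs share a histogram, then $L=1$ and the interneuron is unnecessary.

Let $Q=(q-1)^2d+1$. The network $\psi^{d,M}$ consists of $M$ independent neurons
$$\psi(x)=\mathbb 1\Big\{\sum_{j=1}^r w_jx_{i_j}-Q\,I(x)\ge b\Big\}.\tag{1}$$
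The parameters are independent and uniform: $r$ in $\{0,\dots,d\}$, each $i_j$ in $[l]$, and each $w_j$ in $\{1,\dots,q-1\}$. The threshold $b$ is uniform on the $QL$ consecutive integers $e-QI$, where $0\le e<Q$ and $I$ is in the window. For binary inputs all the $w_j$ equal one.

Define
$$\beta=\begin{cases}\operatorname{arccosh}(1/\rho),&q=2,\\ \log(1/\rho),&q\ge3,\end{cases}\qquad
\gamma=\begin{cases}\big(\operatorname{arcsinh}(1/\rho)+\log(1/s)\big)/\beta,&q=2,\\ 1+\log(1/\alpha)/\beta,&q\ge3.\end{cases}$$

**Theorem 1 (Logarithmic in-degree suffices).** *There are*
$$d\le\beta^{-1}\log\bar m+C\log\log m,\qquad M\le L^2\,\bar m^{\gamma}(\log m)^C$$
*such that, for every random circuit $\phi$ of size $m$ and every $(\alpha,\rho)$-separated task,*
$$\operatorname{err}(\psi^{d,M})\le\operatorname{err}(\phi)+\epsilon.$$

Beyond the stated parameters and the activity window, the ensemble uses no information about the circuit or the task. For binary patterns with half the inputs active and $\rho\le1/2$, the exponent $\gamma$ is below $1.1$.

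**Theorem 2 (This in-degree is necessary).** *Let $\rho\le1/2$ if $q=2$, and $\rho\le1/4$ if $q\ge3$. Let $q$ divide $l$. There is a $(1/q,\rho)$-separated task, with a single histogram and $\mathbb Ey^2=1$, such that:*

1. *some random circuit of size $m$ has error at most $C/\sqrt{\log m}$;*
2. *$y$ is orthogonal to every function of fewer than $\lfloor\beta^{-1}(\log m-2\log\log m)\rfloor$ inputs.*

Below that in-degree, a one-layer network has error exactly $1$, whatever its width and nonlinearity, and even if its input weights are trained. So in the setting of Theorem 2, for fixed $\epsilon<1$, the smallest in-degree that matches all random circuits of size $m$ is
$$d^\ast=\frac{\log m}{\beta}+O(\log\log m).\tag{2}$$

**Idea of the proof.** Among patterns with a given histogram, symmetry splits $K$ into positive components, one for each order of interaction $k$. We show that component $k$ is itself a sparse random feature kernel. It decays like $\rho^k$ on separated pairs, and very high orders are negligible. A noisy readout of $m$ neurons cannot exploit changes in the kernel much smaller than $1/m$, so orders beyond $\log m/\log(1/\rho)$ can be removed.

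For binary inputs, the kernel depends on one real correlation $t\in[-\rho,\rho]$. Chebyshev approximation then improves on truncation and gives the arccosh. For $q\ge3$ the correlation can have a complex phase, and this improvement disappears. The proofs are in Appendices A–C.

## 4 Consequences for sparse connectivity

### 4.1 Additivity is a property of all random wiring

**Proposition 3.** *Let $K$ be invariant and $d\le l^{1/3}$, and fix a histogram with entries at least $\alpha$. On patterns with this histogram there is an invariant kernel $K^{(d)}$, generated by random features of at most $d$ inputs, which equals $K$ on the diagonal and satisfies*
$$|K(x,x')-K^{(d)}(x,x')|\le3\rho^d+e^{-cl^{1/3}}\qquad\text{whenever }\operatorname{corr}(x,x')\le\rho.$$

Thus the additive kernels of [5] approximate the kernel of every random circuit, at a geometric rate that does not depend on the circuit.

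### 4.2 Scalability: neurons, synapses, and examples

For binary inputs, a constant factor in the in-degree reduces the exponent $\gamma$ to one.

**Theorem 4.** *For $q=2$, the conclusion of Theorem 1 also holds with*
$$d\le\frac{\log\bar m}{s\log(1/\rho)}+C,\qquad M\le C\,L^2\,\frac{m(\log m)^3}{\epsilon^2}.$$

At fixed activity and accuracy, the network has $O(m\log^4m)$ synapses, independently of $l$. A single dense layer already has $ml$.

The comparison extends to learning from examples. Let $K_\ast$ be the kernel of the neuron (1).

**Corollary 5.** *Take $d,M$ from Theorem 1 or Theorem 4, and an $(\alpha,\rho)$-separated task. Let $K$ be invariant and $\|f\|_K^2\le m$. Given $n\ge M/\epsilon$ independent examples, the minimizer of $\sum_i(y_i-g(x^{(i)}))^2+\epsilon^{-1}\|g\|_{K_\ast}^2$ has root mean square test error at most $\|y-f\|+2\epsilon$.*

For example, let $f$ be the mean output of ridge regression with kernel $K$, unit penalty, and $m$ examples. By Jensen's inequality, $\|f\|_K^2\le m$ and $f$ is at least as accurate as that estimator. For binary inputs at fixed activity, the sparse kernel therefore matches it with $O(m\log^3m/\epsilon^3)$ examples.

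### 4.3 What cannot be removed

**Inhibition.** The parity of $l$ uniform bits is symmetric, so a random circuit can compute it. It is orthogonal to every function of fewer than $l$ inputs. Some global signal is therefore needed.

**Dependence on $L$.** Let $\alpha<1/q$. Choose one of the $L'\asymp l^{q-1}$ histograms with entries at least $\alpha$ uniformly, and then choose $x$ uniformly with that histogram. This input law is separated, by Hoeffding's inequality. A discrete cosine basis gives $L'$ orthonormal functions of the histogram, each bounded by $\sqrt2$. Each is computed to error $\sqrt{2/m}$ by $m$ identical symmetric neurons. By Bessel's inequality, a fixed ensemble of $M$ neurons has average squared error at least $1-M/L'$ on these targets. So the polynomial cost cannot be uniform in $q$.

**Separation.** Take $x=(u,1-u)$ with $u\in\{0,1\}^{l/2}$, and $y=\mathbb 1\{u=0\}$. Independent uniformly random $\pm1$-valued functions have the identity kernel. By Lemma 9 below, $m$ of them compute $y$ to error $\sqrt{2/m}$ under every input law. Uniform approximation of $y$ to error $1/3$ needs degree $\Omega(\sqrt l)$ [14]. By the minimax theorem, some input law forces in-degree $\Omega(\sqrt l)$.

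## 5 Discussion

When only a linear readout is trained and the inputs are separated, density, depth, and recurrence save at most a polynomial factor in neurons. For binary inputs at fixed activity, they save at most a polylogarithmic factor. This offers one reason for the repeated appearance of a shallow, sparse design.

**The optimal degree of connectivity.** Formula (2) ties the in-degree to two measurable quantities, population size and pattern correlation. It complements the dimension criterion of [4]. For binary inputs and $m=2\times10^5$, the leading term runs from about $4$ to about $9$ as $\rho$ runs from $0.1$ to $0.5$. This is only an illustration, since the lower-order terms are not controlled at biological sizes.

**Limitations.** For $\rho$ above the range of Theorem 2, monotonicity gives $d^\ast=\Theta(\log m)$, but we do not determine the constant. We do not claim that $\gamma$ or the factor $L^2$ is optimal. The inhibition in (1) resolves every activity level exactly, which real interneurons do not. Circuits with plastic hidden layers or input-specific wiring fall outside the comparison.

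---

# Appendices

**Table of contents**

- Appendix A: Structure of invariant kernels
- Appendix B: Approximation by threshold neurons
- Appendix C: Examples of separated tasks and the lower bound

We write $K\preceq K'$ when $K'-K$ is positive semidefinite. Products and powers of kernels are entrywise. By the Schur product theorem, they preserve this order among positive semidefinite kernels.

## A Structure of invariant kernels

Fix a histogram $\mu$ with entries at least $\alpha$. Let $X_\mu$ be the set of patterns with this histogram, equipped with the uniform measure. Let $V_k$ be the span of the functions on $X_\mu$ that depend on at most $k$ coordinates, with $V_{-1}=0$. Put $U_k=V_k\cap V_{k-1}^\perp$. This is the standard degree decomposition of the multislice [15].

Contraction bounds for symmetric operators on multislices appear in [16, 17]. Lemma 8 is of the type proved in [16], and we give a direct proof. The sharp rate in Lemma 7 is what determines $\beta$.

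A function on $X_\mu$ depends only on a given set of coordinates exactly when it is unchanged by permutations of the others. An invariant kernel $K$ commutes with permutations, so it preserves each $V_k$. Being symmetric, it also preserves each $U_k$. Hence $K=\sum_kK_k$, where $K_k$ is invariant with range in $U_k$. The diagonal of $K_k$ is a constant $c_k\ge0$, and $\sum_kc_k\le1$.

An **atom of order $k$** is a kernel
$$Z(x,x')=\mathbb E_{\mathcal N}\,h(x_{\mathcal N})h(x'_{\mathcal N}),$$
where $\mathcal N$ is a uniform ordered $k$-tuple of distinct indices and $x\mapsto h(x_1,\dots,x_k)$ is a unit vector of $U_k$. In particular $Z(x,x)=1$.

**Lemma 6.** *$K_k$ is a nonnegative combination of atoms of order $k$, with total weight $c_k$.*

*Proof.* Split the eigenspaces of $K$ in $U_k$ into orthogonal subspaces $W$ that are irreducible under permutations. It suffices to show that the projection onto each $W$ is a positive multiple of an atom.

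Since $W\subset V_k$, some function of $k$ coordinates has nonzero projection onto $W$. After a permutation, these are the first $k$ coordinates. The projection commutes with permutations, so the projected function also depends only on $x_1,\dots,x_k$. Normalize it to obtain $h$.

The corresponding atom is a nonzero positive semidefinite operator that vanishes on $W^\perp$ and commutes with permutations. Its eigenspaces in $W$ are invariant, so it is a scalar on $W$. Comparing diagonals gives the total weight. ∎

**Lemma 7 (Low orders).** *Let $Z$ be an atom of order $k\le l^{1/3}$.*

1. *If $\operatorname{corr}(x,x')\le\rho$, then $|Z(x,x')|\le2\rho^k$.*
2. *$Z\preceq4\alpha^{-k}A^k$, where $A(x,x')$ is the fraction of coordinates on which $x$ and $x'$ agree.*
3. *If $q=2$, then $Z$ is a polynomial of degree at most $k$ in the Pearson correlation $t$ of $x$ and $x'$. This polynomial has modulus at most $2$ for all complex $|t|\le1$.*

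*Proof.* Given $x,x'\in X_\mu$, define an operator $R$ on $L^2(\mu)$ by
$$\langle u,Rv\rangle=\frac1l\sum_iu(x_i)v(x_i').$$
It fixes constants and preserves the mean-zero functions, on which its norm is $\operatorname{corr}(x,x')$. When $x=x'$ we have $R=\mathrm{Id}$.

Define $J_n:L^2(\mu^{\otimes n})\to L^2(\mu)$ by $(J_nh)(a)=h(a,\dots,a)$. Then $\|J_n\|^2\le\alpha^{1-n}$.

The indicator that $i_1,\dots,i_k$ are distinct equals $\det(\mathbb 1\{i_j=i_{j'}\})_{j,j'}$. Expanding the determinant and summing over indices gives, for any $h,h'$,
$$\mathbb E_{\mathcal N}\,h(x_{\mathcal N})h'(x'_{\mathcal N})=\langle h,G(R)h'\rangle_{L^2(\mu^{\otimes k})},$$
where
$$G(R)=\frac{l^k}{l(l-1)\cdots(l-k+1)}\sum_{\tau\in \mathfrak S_k}\operatorname{sgn}(\tau)\bigotimes_{\text{cycles }z\text{ of }\tau}l^{1-|z|}J_{|z|}^\ast RJ_{|z|}.\tag{3}$$
Each factor acts on the coordinates in its cycle.

Let $D_1$ act on $L^2(\mu)$ as $1$ on constants and as $\rho$ on mean-zero functions, and put $D=D_1^{\otimes k}$. Suppose $\|R\|\le1$. The factor in (3) for a cycle of length $n\ge2$ has norm at most $(\alpha l)^{1-n}$. After multiplication on one side by $(D_1^{-1})^{\otimes n}$, its norm is still at most $\xi^{n-1}$, where $\xi=1/(\alpha\rho^2l)$. Moreover,
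$$\sum_{\tau\in \mathfrak S_k}\xi^{\,k-\#\text{cycles}(\tau)}=\prod_{j<k}(1+j\xi)=1+O(k^2/l),$$
and the prefactor in (3) is also $1+O(k^2/l)$. Each fixed point of $\tau$ contributes the factor $R$. Therefore, with $o(1)=O(l^{-1/3})$,
$$\|G(\mathrm{Id})-\mathrm{Id}\|=o(1),\qquad\|DG(\mathrm{Id})D^{-1}-\mathrm{Id}\|=o(1),\qquad\|G(R)\|\le1+o(1).\tag{4}$$
If $\operatorname{corr}(x,x')\le\rho$, then $\|D_1^{-1}R\|\le1$, and the same estimate gives
$$\|D^{-1}G(R)\|\le1+o(1).\tag{5}$$

Now let $h$ define the atom. We have $\langle h,G(\mathrm{Id})h\rangle=1$, so $\|h\|=1+o(1)$. Orthogonality to $V_{k-1}$ says that $G(\mathrm{Id})h$ is orthogonal to every function that ignores a coordinate. It therefore lies in the $k$th tensor power of the mean-zero functions, so $DG(\mathrm{Id})h=\rho^kG(\mathrm{Id})h$. By (4),
$$\|Dh\|\le(1+o(1))\|DG(\mathrm{Id})h\|\le(1+o(1))\rho^k.$$
Since $Z(x,x')=\langle Dh,D^{-1}G(R)h\rangle$, part 1 follows from (5).

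For part 2, note that $\sum_{a\in\mathcal A^k}h(a)^2\le2\alpha^{-k}$. Hence $Z\preceq2\alpha^{-k}\Pr_{\mathcal N}(x_{\mathcal N}=x'_{\mathcal N})$. The kernel $A^k$ is the same probability with independent indices. It is a mixture of positive semidefinite kernels in which distinct tuples have total weight at least $1/2$. This proves part 2.

If $q=2$, then $R=\operatorname{diag}(1,t)$ in a fixed orthonormal basis. So (3) is a polynomial of degree at most $k$ in $t$. The last bound in (4) holds for all complex $|t|\le1$, which proves part 3. ∎

**Lemma 8 (High orders).** *If $1\le k\le l/2$ and $\operatorname{corr}(x,x')\le\rho$, then*
$$\Big|\sum_{j\ge k}K_j(x,x')\Big|\le(l+1)^{q^2}e^{-ck}.$$

*Proof.* Let $\pi$ be the joint histogram of $(x,x')$, and let $\mathbb E_\pi$ average over all pairs with that joint histogram. These pairs form one orbit, so the kernel $\sum_{j\ge k}K_j$ is constant on them. Its eigenvalues sum to at most $1$. By its eigenfunction expansion, it suffices to bound $|\mathbb E_\pi g(x)g(x')|$ for real $g\perp V_{k-1}$ of unit norm.

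Extend $g/\sqrt{|X_\mu|}$ by zero to a Euclidean unit vector $\mathbf g\in(\mathbb C^q)^{\otimes l}$. For $\theta\in[0,2\pi]^{q\times q}$ put
$$B_\theta(a,a')=\frac{\pi(a,a')\,e^{i\theta_{aa'}}}{\sqrt{\mu(a)\mu(a')}}.$$
The function $\theta\mapsto\mathbf g^\top B_\theta^{\otimes l}\mathbf g$ is a trigonometric polynomial. Its coefficient at the frequency $(l\pi(a,a'))_{a,a'}$ is
$$\frac{p_\pi}{p_\mu}\,\mathbb E_\pi g(x)g(x').$$
Here $p_\pi$ is the probability that $l$ independent draws from $\pi$ have histogram $\pi$, and $p_\mu$ is defined likewise. We have $p_\mu\le1$ and $p_\pi\ge(l+1)^{-q^2}$ [18, Theorem 11.1.4]. It remains to bound the trigonometric polynomial by $e^{-ck}$.

Take a singular value decomposition $B_\theta=\sum_{j=1}^q\sigma_ju_jv_j^\top$ with $\sigma_1\ge\sigma_2\ge\cdots$. Suppose fewer than $k$ of the indices $j_1,\dots,j_l$ differ from $1$. Then $x\mapsto\prod_iu_{j_i}(x_i)$ is symmetric in the remaining coordinates. On $X_\mu$ it therefore depends on fewer than $k$ coordinates, and it is orthogonal to $g$. By Cauchy–Schwarz,
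$$|\mathbf g^\top B_\theta^{\otimes l}\mathbf g|\le\sigma_1^{l-k}\sigma_2^k\le(\sigma_1\sigma_2)^k,$$
where we used $\sigma_1\le\|B_0\|=1$.

We claim that $\sigma_1\sigma_2<1$. This is clear unless $\sigma_1=1$. In that case take unit vectors with $u^\top B_\theta v=1$, so that also $|u|^\top B_0|v|=1$. The second singular value of $B_0$ is the correlation, which is at most $\rho$. Hence $|u|=|v|=\sqrt\mu$. Equality in the triangle inequality now shows that $B_\theta$ is $B_0$ multiplied on each side by a diagonal unitary matrix. So $\sigma_2\le\rho$, proving the claim.

The claim applies to all probability matrices $\pi$ with equal marginals at least $\alpha$ and correlation at most $\rho$, and to all $\theta$. This set is compact and does not depend on $l$. Hence $\sigma_1\sigma_2\le e^{-c}$ on it. ∎

Put $k_0=\lfloor l^{1/3}\rfloor$. Lemma 8 and $l\ge(\log m)^4$ give
$$\Big|\sum_{k>k_0}K_k(x,x')\Big|\le e^{-cl^{1/3}}\le m^{-4}\qquad\text{if }\operatorname{corr}(x,x')\le\rho.\tag{6}$$

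*Proof of Proposition 3.* Let $e_1,\dots,e_{q-1}$ be an orthonormal basis of the mean-zero functions in $L^2(\mu)$, and put
$$t(x,x')=\frac1{(q-1)l}\sum_{i,j}e_j(x_i)e_j(x_i').$$
This is an invariant kernel with unit diagonal and $|t|\le\operatorname{corr}$. For $q=2$ it is the Pearson correlation. Define
$$K^{(d)}=\sum_{k\le d}K_k+\Big(\sum_{k>d}c_k\Big)t^d.$$
This kernel is invariant, has range in $V_d$, and equals $K$ on the diagonal. By Lemma 6 it is a nonnegative combination of atoms of order at most $d$, with total weight at most $1$. The error bound follows from Lemma 7(1), from (6), and from $|t|^d\le\rho^d$. ∎

## B Approximation by threshold neurons

We use two standard facts [19].

- If $K\preceq H+H'$ and all three kernels are positive semidefinite, then any $f$ of finite norm splits as $g+g'$ with $\|g\|_H^2+\|g'\|_{H'}^2\le\|f\|_K^2$.
- Restricting to a subset does not increase the norm, and a function on a subset extends with the same norm.

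The next lemma is the usual passage between kernels and finite networks; compare [9].

**Lemma 9.** *(a) For a circuit $\phi$ of size $m$ with kernel $K$, some $f$ has $\|f\|_K^2\le m$ and $\|y-f\|\le\operatorname{err}(\phi)$.*

*(b) A network of $M$ i.i.d. neurons, bounded by $1$ and with kernel $K$, has error at most $\|y-g\|+\sqrt{2/M}\,\|g\|_K$ for every $g$.*

*Proof.* (a) Let $c$ be the optimal readout. Comparison with the zero readout gives $\|c\|_2\le1$. Take $f=\mathbb E_\phi\,c^\top\phi$ and apply Jensen's inequality.

(b) Write $g=\mathbb E[a\psi]$, where $\psi$ is one neuron and $\mathbb Ea^2=\|g\|_K^2$. The readout $c_i=a_i/M$ has mean output $g$. The variance of its output at each $x$, and $\mathbb E\|c\|_2^2$, are both at most $\|g\|_K^2/M$. ∎

Define
$$\kappa=\frac{qA-1}{q-1},\qquad S_d=\sum_{r=0}^d\kappa^r.$$
The following lemma is a kernel form of the classical expansion of a function of an integer sum into thresholds [20].

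**Lemma 10.** *The kernel $\kappa$ is positive semidefinite. On inputs in the activity window,*
$$K_\ast\succeq\frac{\mathbb 1\{\mu_x=\mu_{x'}\}}{4Q^2(d+1)L}\,S_d.$$

*Proof.* For uniform $i\in[l]$ and $w\in\{1,\dots,q-1\}$, and $\omega=e^{2\pi\sqrt{-1}/q}$, we have $\mathbb E\,\omega^{w(x_i-x_i')}=\kappa(x,x')$. This proves the first statement.

Let $e(x)=\sum_jw_jx_{i_j}$, which lies in $\{0,\dots,Q-1\}$, and let $v(x)=e(x)-QI(x)$. On $QL$ consecutive integers, the matrix $(\mathbb 1\{v\ge b\})_{v,b}$ is inverted by a difference operator of norm at most $2$. Averaging over $b$, and then over the other parameters, gives
$$K_\ast\succeq\frac{\Pr(v(x)=v(x'))}{4QL}=\frac{\mathbb 1\{\mu_x=\mu_{x'}\}\Pr(e(x)=e(x'))}{4QL}.$$
The matrix $(\operatorname{Re}\omega^{e-e'})_{0\le e,e'<Q}$ is positive semidefinite with trace $Q$, so it is at most $Q$ times the identity. Finally, $\mathbb E\,\omega^{e(x)-e(x')}=S_d/(d+1)$. ∎

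Write $\beta'=\operatorname{arcsinh}(1/\rho)$.

**Lemma 11.** *Let $K$ be invariant on $X_\mu$, where $\min\mu\ge\alpha$. In each case below there is a symmetric matrix $K'$, with entries bounded by $\bar m^C$, such that*
$$K'\preceq\Gamma S_d\qquad\text{and}\qquad|K-K'|\le\frac1{10\bar m}\ \text{ on good pairs.}$$

| Case | Alphabet | $d$ | $\Gamma$ |
|---|---|---|---|
| (a) | any $q$ | $d_0=\lceil(\log\bar m+C)/\log(1/\rho)\rceil$ | $4\alpha^{-d}$ |
| (b) | $q=2$ | $\lceil d_0/s\rceil$ | $4$ |
| (c) | $q=2$ | $\lceil(\log\bar m+\log\log\bar m+C)/\beta\rceil$ | $Cd\,(e^{\beta'-\beta}/s)^d$ |

*Proof.* Note that $\bar m\le m^3$ and that $d\le k_0$ in each case.

(a) Take $K'=K^{(d_0)}$. Proposition 3 gives the error bound. Since $A=\frac1q+(1-\frac1q)\kappa$, the binomial theorem gives $A^k\preceq S_d$ for $k\le d$. Now apply Lemma 7(2) to the atoms of $K'$.

(b) Take the same $K'$. By Lemma 7(3), it is a polynomial in $t$ of degree at most $d_0$, bounded by $2$ on the unit disc. Its coefficients therefore have modulus at most $2$, and $K'\preceq2\sum_{j\le d_0}t^j$.

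For binary patterns,
$$\kappa=1-s_\mu+s_\mu t,\qquad s_\mu=4\mu(0)\mu(1)\ge s.\tag{7}$$
The coefficient of $t^j$ in $S_d$ is thus $\sum_{r\le d}\Pr(\operatorname{Bin}(r,s_\mu)=j)$. A walk with steps in $\{0,1\}$ cannot pass $j$ without visiting it, so this sum is at least $\Pr(\operatorname{Bin}(d,s_\mu)\ge j)$. For $j\le d_0\le s_\mu d$ that probability is at least $1/2$, because a binomial has a median at least the integer part of its mean. Hence $K'\preceq4S_d$.

(c) By Lemma 7(3), $F=\sum_{k\le k_0}K_k$ is a polynomial in $t$ bounded by $2$ on the unit disc. Expand it in Chebyshev polynomials:
$$F(t)=\sum_jb_jT_j(t/\rho).$$
We use Bernstein's bound [21, Theorem 8.1]. If a function is analytic and bounded by $B$ inside the ellipse with foci $\pm1$ and semi-major axis $\cosh\beta$, its $j$th Chebyshev coefficient has modulus at most $2Be^{-\beta j}$. Since $\cosh\beta=1/\rho$, we get $|b_j|\le4e^{-\beta j}$.

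Put
$$K'=\sum_{j\le d}b_jT_j(t/\rho)+b'\,T_d(t/\rho),$$
choosing $b'$ so that $K'=K$ on the diagonal, where $t=1$. Because $T_j(1/\rho)=\cosh\beta j$, we have $|b'|\le Cde^{-\beta d}$. For $|t|\le\rho$, (6) now gives
$$|K-K'|\le m^{-4}+Cde^{-\beta d}\le\frac1{10\bar m}.$$

The nonzero coefficients of $T_j(t/\rho)$ alternate in sign, so their moduli sum to $|T_j(i/\rho)|\le e^{\beta'j}$. The moduli of the coefficients of $K'$ therefore sum to at most $Cde^{(\beta'-\beta)d}$, which also bounds its entries. Finally, (7) gives $t^j\preceq s^{-j}\kappa^j\preceq s^{-d}S_d$ for $j\le d$. ∎

*Proof of Theorems 1 and 4.* Take $d,\Gamma$ from Lemma 11 and set
$$M=\lceil32Q^2(d+1)L^2\Gamma\bar m\rceil.$$
We show that for every invariant $K$ and every $f$ with $\|f\|_K^2\le m$, there is $g$ with
$$\|f-g\|\le\epsilon/2,\qquad\|g\|_{K_\ast}^2\le\epsilon^2M/8.\tag{8}$$

Let $P$ be the input law. For each histogram $\mu$ of positive probability with $\min\mu\ge\alpha$, let $P_\mu$ be $P$ conditioned on $X_\mu$. Let $\eta_\mu$ be the probability that two independent draws from $P_\mu$ do not form a good pair. Separation and Cauchy–Schwarz give
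$$\sum_\mu P(X_\mu)^2\eta_\mu\le e^{-\sqrt l},\qquad\sum_\mu P(X_\mu)\sqrt{\eta_\mu}\le(l+1)^{q/2}e^{-\sqrt l/2}.$$

With $K'$ from Lemma 11, the matrix with entries $\sqrt{P_\mu(x)P_\mu(x')}\,(K-K')(x,x')$ has Frobenius norm at most
$$\delta_\mu=\frac1{10\bar m}+\bar m^C\sqrt{\eta_\mu}.$$
Its operator norm is no larger. So, on the support of $P_\mu$,
$$K\preceq\Gamma S_d+\delta_\mu\operatorname{diag}(1/P_\mu).$$
The diagonal matrix is the reproducing kernel of $L^2(P_\mu)$. Hence there is $g_\mu$ with
$$\|g_\mu\|_{S_d}^2\le\Gamma m,\qquad\|f-g_\mu\|_{L^2(P_\mu)}^2\le\delta_\mu m.$$

Let $g=g_\mu$ on these histograms, and $g=0$ on the rest of the support of $P$. The rest has probability at most $e^{-\sqrt l}$, and $f^2\le m$ everywhere. Therefore
$$\|f-g\|^2\le\frac{\epsilon^2}{10}+m\bar m^C(l+1)^{q/2}e^{-\sqrt l/2}+me^{-\sqrt l}\le\frac{\epsilon^2}4,$$
where we used $\sqrt l\ge(\log m)^2$. At most $L$ histograms occur, so Lemma 10 gives
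$$\|g\|_{K_\ast}^2\le4Q^2(d+1)L\cdot L\Gamma m.$$
This proves (8).

Apply (8) to the function from Lemma 9(a), and then use Lemma 9(b). This gives $\operatorname{err}(\psi^{d,M})\le\operatorname{err}(\phi)+\epsilon$, with $M\le Cd^3L^2\Gamma\bar m$. Cases (a) and (c) of Lemma 11 give Theorem 1 for $q\ge3$ and $q=2$, respectively. Case (b) gives Theorem 4. ∎

*Proof of Corollary 5.* We use a leave-one-out argument, as in [22]. Fit the estimator on $n+1$ examples. Since $K_\ast(x,x)\le1$, the Sherman–Morrison formula shows that removing an example multiplies its residual by at most $1+\epsilon$. By exchangeability and optimality of the fit, the mean square test error with $n$ examples is at most
$$(1+\epsilon)^2\Big(\|y-g\|^2+\frac{\|g\|_{K_\ast}^2}{\epsilon(n+1)}\Big)$$
for every $g$. Taking $g$ from (8), or $g=0$, bounds the square root by $(1+\epsilon)\min(1,\|y-f\|+\epsilon)$. This is at most $\|y-f\|+2\epsilon$. ∎

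## C Examples of separated tasks and the lower bound

### C.1 Noisy inputs

We verify the claim in Section 2. Condition on two clean patterns. Let $(a_0,a_0')$ be their symbols at a uniform coordinate, and let $(a,a')$ be the noisy symbols. For any $u$,
$$\operatorname{Var}\mathbb E[u(a)\mid a_0]=(1-\eta)^2\operatorname{Var}u(a_0)\le(1-\eta)\operatorname{Var}u(a).$$
The same holds for $a'$. By conditional independence and Cauchy–Schwarz, the law of $(a,a')$ has maximal correlation at most $1-\eta$. Its marginals are at least $\eta/q$.

This law is the expected joint histogram of the noisy patterns. By Hoeffding's inequality, the actual histogram lies within any fixed distance of it, except with probability $e^{-\Omega(l)}$. Maximal correlation is uniformly continuous when the marginals are bounded below, and the claim follows.

### C.2 A ring of cosine-tuned inputs

*Proof of Theorem 2.* Let $\omega=e^{2\pi i/q}$ and put
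$$n=l/q,\qquad\theta_j=2\pi j/n,\qquad\nu=\lfloor\beta^{-1}(\log m-2\log\log m)\rfloor,\qquad\rho_0=\rho-Cl^{-1/4}.$$
Let $\zeta=\sqrt{2\rho_0}$ if $q=2$, and $\zeta=2\sqrt{\rho_0}$ if $q\ge3$. The assumptions on $\rho$ give $\zeta\le1$.

**The task.** Draw an angle $\theta$ uniformly. Given $\theta$, draw $u_1,\dots,u_n\in\mathcal A$ independently with
$$\Pr(u_j=a\mid\theta)=\frac{1+\zeta\cos(2\pi a/q+\theta_j-\theta)}q.$$
Set $x=(u,u+1,\dots,u+q-1)$, with addition modulo $q$, and $y=\sqrt2\cos\nu\theta$. Every input has the uniform histogram.

Given $\theta$, the expectation of a function of fewer than $\nu$ inputs is a trigonometric polynomial of degree less than $\nu$. Such a function is orthogonal to $y$, which proves part 2.

**Separation.** For $1\le p<q$,
$$\mathbb E[\omega^{pu_j}\mid\theta]=\frac\zeta2\Big(\mathbb 1\{p=1\}e^{i(\theta-\theta_j)}+\mathbb 1\{p=q-1\}e^{-i(\theta-\theta_j)}\Big).\tag{9}$$
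The joint histogram of two inputs is circulant, so
$$\operatorname{corr}(x,x')=\max_{1\le p<q}|t_p|,\qquad t_p=\frac1n\sum_j\omega^{p(u_j-u_j')}.$$
Condition on the two angles. If $q=2$, the mean of $t_1$ is $\rho_0\cos(\theta-\theta')$. If $q\ge3$, the mean of each $t_p$ is either $0$ or $\rho_0e^{\pm i(\theta-\theta')}$. By Hoeffding's inequality, all the $t_p$ are within $Cl^{-1/4}$ of their means with probability at least $1-e^{-\sqrt l}$. So the task is $(1/q,\rho)$-separated.

**The circuit.** For an integer $k$ chosen below, take $m$ independent neurons
$$\phi(x)=\operatorname{Re}\big(e^{i\chi}\omega^{x_{i_1}+\dots+x_{i_k}}\big),$$
with a uniform phase $\chi$ and independent uniform indices. Their kernel is $K=\frac12\operatorname{Re}t_1^k$. Define
$$z(x)=\frac2{\zeta n}\sum_j\omega^{u_j}e^{i\theta_j},$$
and write $z=z(x)$, $z'=z(x')$. By (9), $\mathbb E[z\mid\theta]=e^{i\theta}$.

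Suppose $q\ge3$. Projecting the vector $(\omega^{u_j})_j$ onto $(e^{-i\theta_j})_j$ gives $t_1\succeq\rho_0z\bar z'$ as Hermitian kernels. Take $k=\nu$, $F=z^\nu$ and $w=\rho_0^\nu$.

Suppose $q=2$. Projecting onto the two orthogonal vectors $(e^{\pm i\theta_j})_j$ gives $t_1\succeq\frac{\rho_0}2(z\bar z'+\bar zz')$. For $k\ge\nu$ of the same parity as $\nu$, put
$$w_k=\Big(\frac{\rho_0}2\Big)^k\binom k{(k+\nu)/2},$$
and put $w_k=0$ otherwise. This is the $\nu$th Fourier coefficient of $(\rho_0\cos\theta)^k$. Summing over $k$ gives the $\nu$th Fourier coefficient of $(1-\rho_0\cos\theta)^{-1}$:
$$\sum_kw_k=\frac{e^{-\nu\operatorname{arccosh}(1/\rho_0)}}{\sqrt{1-\rho_0^2}}.$$
Since $w_k\le2^{-k}$, the terms with $k\le C\nu$ carry at least half of the sum. Choose the $k$ giving the largest of these terms. Take $w=w_k$ and $F=z^{(k+\nu)/2}\,\bar z^{(k-\nu)/2}$.

In both cases $k\le C\nu$ and $t_1^k\succeq wF(x)\overline{F(x')}$. Also $\nu=O(l^{1/4})$, so replacing $\rho_0$ by $\rho$ in these estimates costs only a constant factor. Thus $w\ge ce^{-\beta\nu}/\nu$. Taking real parts, the function $f=\sqrt2\operatorname{Re}F$ satisfies $K\succeq\frac w4f(x)f(x')$. Hence
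$$\|f\|_K^2\le\frac4w\le C\nu e^{\beta\nu}\le\frac{Cm}{\log m}.$$

**Its error.** Let $\Delta=z-e^{i\theta}$. The function $F$ is a product of $k$ factors, each within $|\Delta|$ of $e^{i\theta}$ or $e^{-i\theta}$. Therefore
$$|F-e^{i\nu\theta}|\le(1+|\Delta|)^k-1\le k|\Delta|e^{k|\Delta|}.$$
Given $\theta$, the real and imaginary parts of $\Delta$ are centered and sub-Gaussian with variance parameter $O(1/l)$. Since $k=O(l^{1/4})$, it follows that $\|y-f\|\le Ck/\sqrt l\le C/\log m$. Lemma 9(b) now gives
$$\operatorname{err}(\phi)\le\|y-f\|+\sqrt{2/m}\,\|f\|_K\le\frac C{\sqrt{\log m}},$$
which proves part 1. ∎
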